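\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\boldsymbol{e}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ph}{\widehat{P}_{BB}}

\title{\bf A short proof of the censoring formula for Poisson's equation
of positive recurrent Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Liu, Liu and Zhao on
Poisson's equation for irreducible, positive recurrent, discrete-time Markov
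chains on a countable state space. The theorem expresses a matrix solution
through the chain censored on a finite set. It also states that, if some state
has a finite mean hitting time from stationarity, then this solution is
integrable and is the only integrable one, up to a constant in each column.
We derive both assertions from one elementary lemma, applied to row vectors for
existence and to column vectors for uniqueness. The proof does not use the
irreducibility or the invariant vector of the censored chain, the finite-state
theory of Poisson's equation, or Kac's formula.

\vskip 0.2cm
\noindent\textbf{Keywords:}\ \ Markov chains, Poisson's equation, censoring,
group inverse, deviation matrix

\vskip 0.2cm
\noindent\textbf{AMS Subject Classification:}\ \ 60J10, 15A09.
\end{abstract}

\section{Introduction}

Consider a discrete-time Markov chain $\mathbf{\Phi}=\{\Phi_k,k\geq0\}$ with
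countable state space $E$ and transition matrix $P$. Throughout, the chain is
irreducible and positive recurrent, $\bpi$ is its (strictly positive) invariant
probability vector, and $\e$ is a column of ones. The matrix form of Poisson's
equation is
\begin{equation}\label{poisson}
(I-P)X=I-\e\bpi^T.
\end{equation}
A solution is a real matrix $X$ that satisfies $P|X|<\infty$ and
(\ref{poisson}). We call it integrable if $\bpi^T|X|<\infty$. Absolute values,
inequalities and finiteness are understood entrywise.

Poisson's equation is a standard tool for central limit theorems \cite{GM96}
and for Markov decision processes \cite{DV67}. Derman and Veinott \cite{DV67}
constructed a solution from the excursions away from a single state. Glynn and
Infanger \cite{GI22} gave a short regenerative proof of that result, and showed
by example that solutions need not be unique up to constants. Integrable
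solutions are unique in this sense, see \cite[Proposition 17.4.1]{MT09}.

For computation, it is useful to replace the single state by a finite set.
Dendievel et al.\ \cite{DLL13} solved Poisson's equation for
quasi-birth-and-death processes by decomposing paths at first passage times to
sets of states. Li and Cao \cite{LC13} combined a block factorization of $I-P$
with generalized inverses for the censored chain. The passage between Poisson's
equation for a chain and for its trace on a subset is also classical in
potential theory, see P\`ene and Thomine \cite{PT19}. For a general chain and
any finite non-empty set $A$, Liu, Liu and Zhao \cite[Theorem 3.1]{LLZ22}
obtained an explicit solution $\Xt$ of (\ref{poisson}) and a uniqueness
statement. Their result is restated below as Theorem \ref{main}.

The proof in \cite{LLZ22} eliminates the states outside $A$ and solves the
remaining singular system by the finite-state theory of Poisson's equation.
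This requires the system to be consistent. In the framework of that paper,
consistency follows from the irreducibility of the censored chain, the form of
its invariant vector, and a formula that recovers $\bpi$ from its restriction
to $A$. Integrability is then estimated term by term, and uniqueness is quoted
from \cite{MT09}. A second route to the formula, in
\cite[Theorem 3.2]{LLZ22}, starts from the single-state solution and uses Kac's
formula as well as the finite-state theory.

In this paper, we replace these ingredients by one fact: a suitably summable
vector that is annihilated by $I-P$, on either side, is also annihilated by
$I-\e\bpi^T$. For column vectors, this gives uniqueness. Our main observation
is that for row vectors it gives the consistency of the reduced system, without
identifying the null space of that system. The solution then takes the form
$\Xt=UZ$, where $U$ is a geometric series and $Z$ has bounded columns, and both
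the equation and the integrability can be read off. The fact itself and the
matrix $U$ are classical; our contribution is the shorter argument built from
them. We prove both preliminary lemmas in full.

Section 2 contains these lemmas. Section 3 proves the theorem and recovers the
formulas of \cite{LLZ22} for two special solutions. Section 4 concludes.

\section{Preliminaries}

\subsection{The homogeneous equations}

Part (i) of the next lemma is the uniqueness criterion mentioned above, and
part (ii) is the uniqueness of $\bpi$. The usual positive-part argument of
Perron--Frobenius theory proves both.

\begin{lemma}\label{null}
{\rm (i)} If $\bpi^T|\h|<\infty$ and $P\h=\h$, then $\h=\e\bpi^T\h$.

{\rm (ii)} If $|\bmu|^T\e<\infty$ and $\bmu^TP=\bmu^T$, then
$\bmu^T=\bmu^T\e\bpi^T$.
\end{lemma}

\begin{proof}
(i) After subtracting $\e\bpi^T\h$, we may assume that $\bpi^T\h=0$. The
positive part of $\h$ satisfies $P\h^+\geq\h^+$. Multiplying either side by the
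strictly positive vector $\bpi^T$ gives the same finite number, so
$P\h^+=\h^+$. By irreducibility, $\h^+$ is therefore positive everywhere or
zero everywhere. The condition $\bpi^T\h=0$ excludes the first case and forces
$\h=\boldsymbol 0$ in the second.

(ii) Repeat the argument with $(P^T,\e,\bpi)$ in place of $(P,\bpi,\e)$.
\end{proof}

\subsection{The censored Markov chain}

Fix a finite non-empty set $A\subseteq E$, put $B=E\setminus A$, and list the
states of $A$ first. A single subscript $A$ or $B$ selects rows of a matrix, a
double subscript selects a block, and $O$ is a zero block. Write
$\tau_A=\inf\{k\geq1:\Phi_k\in A\}$ and $\tau_i=\tau_{\{i\}}$, and set
\[
\Ph=\sum_{k=0}^\infty P_{BB}^k,\qquad
P^{(A)}=P_{AA}+P_{AB}\Ph P_{BA},\qquad W=I-P^{(A)}.
\]
The matrix $P^{(A)}$ is known as the transition matrix of the chain censored on
$A$, see e.g., \cite[Chapter 5]{LR99}. We also need the taboo matrix $S$ and
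its geometric series,
\[
S=\begin{bmatrix}O&P_{AB}\\O&P_{BB}\end{bmatrix},\qquad
U=\sum_{k=0}^\infty S^k=\begin{bmatrix}I&P_{AB}\Ph\\O&\Ph\end{bmatrix}.
\]
Directly from these definitions,
\begin{equation}\label{basic}
P=S+[P_{EA},O],\qquad U=I+SU=I+US,\qquad U_AP_{EA}=P^{(A)}.
\end{equation}

The next lemma ensures that the matrices in Theorem \ref{main} are well
defined. Recall that the group inverse $W^\#$ is determined by $WW^\#W=W$,
$W^\#WW^\#=W^\#$ and $WW^\#=W^\#W$.

\begin{lemma}\label{finite}
We have $(U\e)(i)=\EE_i[\tau_A]<\infty$ for all $i\in E$, the rows of $UP_{EA}$
are probability vectors, and $W^\#$ exists.
\end{lemma}

\begin{proof}
Since $S^k(i,j)=\PP_i(\Phi_k=j,\ \tau_A>k)$, we have $(U\e)(i)=\EE_i[\tau_A]$.
This is at most $\EE_i[\tau_a]$ for any $a\in A$. The latter is finite for
$i=a$ by positive recurrence. It is finite for $i\neq a$ because
$\EE_a[\tau_a]\geq\PP_a(\tau_i<\tau_a)\,\EE_i[\tau_a]$, where the probability
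is positive by irreducibility. The formula for $S^k$ also gives
$(UP_{EA})(i,a)=\PP_i(\Phi_{\tau_A}=a)$.

In particular, $P^{(A)}$ is stochastic. If $W^2\bv=\boldsymbol 0$, then
$(P^{(A)})^n\bv=\bv-nW\bv$ is bounded in $n$, so $W\bv=\boldsymbol 0$. Hence
$\mathbb{R}^A$ is the direct sum of the kernel and the range of $W$. The map
that vanishes on the kernel and inverts $W$ on the range is $W^\#$.
\end{proof}

\section{General Markov chains}

We now prove the theorem. Adding $\e\boldsymbol\beta^T$ to an integrable
solution gives another one, so uniqueness is meant up to such terms, as it is
in \cite{LLZ22}.

\begin{theorem}[Liu, Liu and Zhao \cite{LLZ22}]\label{main}
Suppose that $\mathbf{\Phi}$ is irreducible and positive recurrent and that
$A\subseteq E$ is finite and non-empty. Define $\Xt$ by
\begin{align}
\Xt_A&=\bigl(I-P^{(A)}\bigr)^\#
\Bigl(\bigl[I,P_{AB}\Ph\bigr]-\bigl(\e+P_{AB}\Ph\e\bigr)\bpi^T\Bigr),
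\label{XA}\\
\Xt_B&=\Ph P_{BA}\Xt_A+\bigl[O,\Ph\bigr]-\Ph\e\bpi^T.\label{XB}
\end{align}
Then $\Xt$ solves (\ref{poisson}). If, in addition,
$\EE_{\bpi}[\tau_i]<\infty$ for some $i\in E$, then $\Xt$ is integrable, and
every integrable solution equals $\Xt+\e\boldsymbol\beta^T$ for some vector
$\boldsymbol\beta$.
\end{theorem}

\begin{proof}
Put $C=I-\e\bpi^T$, so that (\ref{XA}) reads $\Xt_A=W^\#U_AC$. By
(\ref{basic}),
\begin{equation}\label{key}
U_A(I-P)=[W,O].
\end{equation}
Since $WW^\#W=W$, the matrix $L=(I-WW^\#)U_A$ satisfies $L(I-P)=O$. Its rows
are absolutely summable, being finite linear combinations of rows of $U$.
Lemma \ref{null}(ii) gives $LC=O$, that is,
\begin{equation}\label{reduced}
U_AC=W\Xt_A.
\end{equation}

Let $Z=C+P_{EA}\Xt_A$. Column $j$ of $|Z|$ is bounded by
$c_j=1+\max_{a\in A}|\Xt(a,j)|$. Thus $SU|Z|\leq U|Z|<\infty$, and the products
below converge absolutely. By (\ref{reduced}), we have
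$U_AZ=W\Xt_A+P^{(A)}\Xt_A=\Xt_A$, while (\ref{XB}) says that $U_BZ=\Xt_B$.
Therefore
\begin{equation}\label{UZ}
\Xt=UZ=Z+SUZ=C+P_{EA}\Xt_A+S\Xt=C+P\Xt,
\end{equation}
which is (\ref{poisson}).

Finally, suppose that $\EE_{\bpi}[\tau_i]<\infty$. From $\Xt=UZ$ and the strong
Markov property at $\tau_i$,
\[
\bigl(\bpi^T|\Xt|\bigr)(j)\leq c_j\,\EE_{\bpi}[\tau_A]
\leq c_j\bigl(\EE_{\bpi}[\tau_i]+\EE_i[\tau_A]\bigr)<\infty,\qquad j\in E.
\]
If $X$ is another integrable solution, then each column of $X-\Xt$ is constant
by Lemma \ref{null}(i).
\end{proof}

\begin{remark}
(i) The only property of $W^\#$ used in the proof is $WW^\#W=W$. The theorem
therefore holds with any matrix $V$ such that $WVW=W$ in place of $W^\#$.

(ii) Identity (\ref{key}) is the matrix form of the classical construction of
an invariant measure from excursions out of a set, see e.g.,
\cite[Chapter 10]{MT09}. We apply it to all rows of $I-WW^\#$ at once, so we
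never need to know what these rows are.
\end{remark}

Two special solutions are expressed through $\Xt$ in
\cite[Corollary 3.1 and Theorem 3.2]{LLZ22}, and both expressions follow
quickly. The first concerns the deviation matrix
$D=\sum_{k=0}^\infty(P^k-\e\bpi^T)$. For this corollary alone we quote the
convergence theorem: if the chain is also aperiodic, then $P^n(i,l)\to\pi(l)$
for all $i,l\in E$ \cite[Theorem 1.8.3]{N97}.

\begin{corollary}\label{dev}
In the setting of Theorem \ref{main}, suppose that $\mathbf{\Phi}$ is aperiodic
and that $\EE_{\bpi}[\tau_i]<\infty$ for some $i\in E$. Then the series $D$
converges entrywise and $D=(I-\e\bpi^T)\Xt$.
\end{corollary}

\begin{proof}
Invariance of $\bpi$ gives $P^n(i,l)\leq\pi(l)/\pi(i)$ for all $n$, $i$ and
$l$. As $\Xt$ is integrable, we may multiply (\ref{poisson}) by $P^k$ and sum
to get
\[
\sum_{k=0}^{n-1}(P^k-\e\bpi^T)=\Xt-P^n\Xt.
\]
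By the same bound and dominated convergence, $P^n\Xt\to\e\bpi^T\Xt$.
\end{proof}

The second special solution is defined, for a fixed state $\alpha$, by
\[
K(i,j)=\EE_i\biggl[\sum_{k=0}^{\tau_\alpha-1}
\bigl(\mathbb{I}(\Phi_k=j)-\pi(j)\bigr)\biggr],\qquad i,j\in E,
\]
where $\mathbb{I}$ denotes an indicator. It requires neither aperiodicity nor
the condition $\EE_{\bpi}[\tau_i]<\infty$.

\begin{corollary}\label{add}
In the setting of Theorem \ref{main}, let $\alpha\in A$. Then
$K(i,j)=\Xt(i,j)-\Xt(\alpha,j)$ for all $i,j\in E$.
\end{corollary}

\begin{proof}
The matrix $UC$ is given by the same expectation as $K$, with $\tau_A$ in place
of $\tau_\alpha$. For the set $\{\alpha\}$ we have $W=W^\#=0$, so (\ref{XA})
and (\ref{UZ}) show that $K$ solves (\ref{poisson}) and that its row $\alpha$
vanishes.

For the given set $A$, split the sum defining $K$ at $\tau_A\leq\tau_\alpha$,
as is done in \cite{LLZ22}. The strong Markov property and the vanishing of row
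$\alpha$ give $K=UC+UP_{EA}K_A$. Subtracting this from $\Xt=UZ$, we obtain
\[
\Xt-K=UP_{EA}\bigl(\Xt_A-K_A\bigr).
\]
The columns of this difference of two solutions are bounded by Lemma
\ref{finite}, and hence constant by Lemma \ref{null}(i). Row $\alpha$
identifies the constants.
\end{proof}

\section{Concluding remarks}

The two assertions of Theorem \ref{main} are dual to each other. The reduced
system is consistent because the summable left null vectors of $I-P$ are
multiples of $\bpi^T$. Integrable solutions are unique up to constants because
the integrable right null vectors are multiples of $\e$. The formulas in
\cite{LLZ22} for chains of $GI/G/1$-type come from taking $A$ to be the lowest
level in this theorem. We have not revisited those computations or the
continuous-time version stated there.

\end{document}
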